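# Decomposition: When the Obligations of a Coalescing Proof Can Be Computed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coalescing proves a first-order modal formula from obligations for a first-order prover and a propositional modal prover. We determine when an algorithm can write these obligations, for the fifteen logics of the modal cube, with constant domains and rigid data axioms that provide finite sets. Given the Barcan formula, polynomial time suffices for twelve logics, while for K4, KD4 and S4 the size of the obligations has no computable bound. Without it, only the five symmetric logics have an algorithm. The lower bounds use uninterpreted symbols and hold over every infinite data structure, even if a truth oracle replaces the first-order prover.

## 1 Introduction

A proof about a concurrent system mixes reasoning about data with reasoning about states. Doligez, Kriener, Lamport, Libal and Merz [5] introduced *coalescing* so that existing provers can handle the two separately. A user breaks a proof in first-order modal logic (FOML) into obligations. Each must follow in first-order logic (FOL) once its modal subformulas are hidden, or in propositional modal logic (ML) once its first-order subformulas are hidden. We call such a proof a *decomposition*.

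Does the user contribute anything that an algorithm could not? The undecidability of FOML does not answer this, because the first-order obligations may be arbitrarily hard. We ask only for an algorithm that writes the obligations down. A *decomposer* halts on every formula, and its output is a decomposition of that formula whenever one exists.

The answer depends on the modal logic, and on whether the user may appeal to the Barcan formula $(\forall y:\nabla\psi)\Rightarrow\nabla(\forall y:\psi)$, where $\nabla$ is the necessity operator. As in [5], domains are constant and all function and predicate symbols are rigid. The *adjunction axioms* say that an empty set exists and that any element can be added to any set.

**Theorem 1.** *Let $\mathcal T$ be a consistent set of rigid sentences that contains the adjunction axioms and leaves infinitely many symbols of each arity unused. The existence of a decomposer over $\mathcal T$ is as follows.*

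| Modal logic | Without Barcan steps | With Barcan steps |
|---|---|---|
| KB, KDB, KTB, KB5, S5 | polynomial time | polynomial time |
| K, KD, KT, K5, KD5, K45, KD45 | none | polynomial time |
| K4, KD4, S4 | none | none |

*The algorithms do not depend on $\mathcal T$, and they produce a decomposition of every valid formula. In the cases marked "none", no computable function of a decomposable formula bounds the size of its smallest decomposition.*

The lower bounds need only that $\mathcal T$ has an infinite model and leaves symbols unused. They persist if the first-order prover is replaced by an oracle for truth in all expansions of that model. The bound without Barcan steps also holds for the "always" operator of linear time.

**Outline of this Paper.** Section 2 gives examples and discusses earlier work. Section 3 defines decompositions, and Section 4 constructs the algorithms. Section 5 introduces the games used in the lower bounds. Sections 6 and 7 prove these bounds, for proofs without the Barcan formula and for transitive logics. Section 8 discusses the scope of the results.

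## 2 Motivation

### 2.1 A Sample Decomposition

Let $v$ be a flexible variable. The converse Barcan formula takes three obligations:

1. $(\forall x:P(x,v))\Rightarrow P(x,v)$, by FOL;
2. $\nabla(\forall x:P(x,v))\Rightarrow\nabla P(x,v)$, by ML from 1;
3. $\nabla(\forall x:P(x,v))\Rightarrow\forall x:\nabla P(x,v)$, by FOL from 2.

These can be read off the goal. Given the Barcan formula, something similar works for every goal of modal depth one. Writing $\Delta$ for $\neg\nabla\neg$, one derives
$$\nabla\theta(v)\ \equiv\ \forall z:\Delta(v=z)\Rightarrow\theta(z)$$
for each non-modal $\theta$. These lemmas tell the first-order prover all that it needs to know about successor states.

At depth two, a successor state carries the whole predicate $\Delta(v=x)$, which finitely many data values cannot describe. Our algorithm describes *finite parts* of states and of their descendants by finite sets. It proves lemmas saying that any such description can be extended. Transitivity defeats the method because the descriptions would need unbounded height.

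### 2.2 Separating the Two Kinds of Reasoning

KSAT [7] organizes propositional modal reasoning around calls to a SAT solver. For FOML, systematic separations of first-order from modal reasoning are known for *monodic* formulas, which have at most one free variable under each modality [4, 11, 16]. Our algorithms accept all formulas.

Hrubeš [8] proved exponential lower bounds for proofs in propositional K, K4 and S4, and exponential lower bounds are also known for modal interpolants [14]. These do not bound decompositions, in which a propositional theorem costs one step.

The closest negative result is Friedman's [6], that first-order interpolants have no computable size bound. Section 6 uses an interpolant of this kind. To make it large in the presence of arbitrary data, we use the connection between formula depth and the Borel hierarchy exploited by Sipser [13]. Large interpolants alone do not account for Theorem 1: with the Barcan formula and finite sets, the hard formulas of Section 6 have small decompositions.

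## 3 First-Order Modal Logic and Its Decompositions

### 3.1 Syntax and semantics

We use the conventional version of the language of [5], which distinguishes terms from formulas. The signature is countable. Terms are built from rigid variables, flexible variables and function symbols. Formulas are built from atomic formulas, including equalities, by FALSE, $\Rightarrow$, $\nabla$ and quantification $\forall$ over rigid variables.

A formula is *rigid* if it contains neither $\nabla$ nor flexible variables. Its *modal depth* is the nesting depth of $\nabla$. Its *depth* is the nesting depth of $\nabla$ and $\forall$ together.

A *Kripke model* consists of one first-order structure, a set of states with an accessibility relation, and a value for each flexible variable at each state. We say that a state *sees* the states accessible from it. A *cluster* is a set of states that all see each other and themselves.

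The *modal cube* consists of the fifteen logics given by any combination of seriality (D), reflexivity (T), symmetry (B), transitivity (4) and the Euclidean property (5). *Linear time* is the logic of the frame $(\mathbb N,\le)$. A formula is *$L$-valid over $\mathcal T$* if it holds at all states, under all valuations, in all models on $L$-frames whose structure satisfies $\mathcal T$.

### 3.2 Decompositions

We recall the two abstractions of [5].

- $\psi_{FOL}$ replaces each maximal subformula $\nabla\theta$ by a fresh predicate symbol $\boxed{\lambda\vec z:\nabla\theta}$ applied to $\vec z$. Here $\vec z$ lists the free rigid variables of $\theta$ in order of first occurrence, as suggested in [5, Section 8]. Flexible variables are read as constants.
- $\psi_{ML}$ replaces each maximal subformula that is atomic or begins with $\forall$ by a propositional letter.

In both cases, $\alpha$-equivalent expressions receive the same symbol.

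**Definition 2.** A *decomposition* of $\varphi$ in $L$ over $\mathcal T$ is a finite list of formulas, called *lines*, that ends with $\varphi$. Each line $\psi$ is justified by one of the following steps.

- **F step.** $\psi_{FOL}$ follows in first-order logic from $\mathcal T$ and the FOL abstractions of the universal closures of earlier lines.
- **M step.** $\psi_{ML}$ is a global consequence, over $L$-frames, of the ML abstractions of earlier lines and of the formulas $\rho\Rightarrow\nabla\rho$, where $\rho$ is a rigid subformula of a line or the negation of one.
- **Barcan step**, if permitted. $\psi$ is an instance of the Barcan formula.

For a structure $\mathcal D$, a decomposition *over $\mathcal D$* is defined likewise, except that an F step need only be a consequence in all expansions of $\mathcal D$.

The hypotheses $\rho\Rightarrow\nabla\rho$ are the set $\mathcal H$ of [5]. There they are restricted to letters, but a vacuous quantifier turns any rigid formula into a letter. By Theorems 1 and 2 of [5], every line of a decomposition over $\mathcal T$ is $L$-valid over $\mathcal T$.

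If $\mathcal D\models\mathcal T$, a decomposition over $\mathcal T$ is also one over $\mathcal D$. The latter notion is much more generous. Over the natural numbers, for example, it allows induction on formulas that contain coalesced symbols.

### 3.3 Basic properties

An F step can rename the free variables of a line injectively, and we do so without comment. Moreover, F steps are sound at each state separately.

**Lemma 3.** *Fix an expansion of $\mathcal D$ and values for the flexible variables. Assign truth values to formulas under valuations so that the first-order clauses hold. Suppose that the value of each $\nabla\theta$ depends only on the values of its free variables and is invariant under renaming. If all lines before an F step over $\mathcal D$ are true under all valuations, then so is its conclusion.*

**Proof.** Interpret $\boxed{\lambda\vec z:\nabla\theta}$ as the relation defined by $\nabla\theta$. This gives an expansion of $\mathcal D$ in which each $\psi_{FOL}$ has the value of $\psi$. q.e.d.

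**Lemma 4.**

(a) *Let $\rho$ be rigid. With Barcan steps, $O(|\vec y|+1)$ steps lead from $\psi\Rightarrow\exists\vec y:\rho\wedge\theta$ to $\Delta\psi\Rightarrow\exists\vec y:\rho\wedge\Delta\theta$.*

(b) *In a symmetric logic, a Barcan step can be replaced by four other steps.*

**Proof.** (a) An M step gives $\Delta\psi\Rightarrow\Delta\exists\vec y:\rho\wedge\theta$. The dual form of the Barcan formula moves the quantifiers out of $\Delta$ one at a time. An M step using $\neg\rho\Rightarrow\nabla\neg\rho$ gives $\Delta(\rho\wedge\theta)\Rightarrow\rho\wedge\Delta\theta$. An F step combines these lines.

(b) This is the standard derivation [9]. Let $\beta$ be $\forall y:\nabla\psi$. The lines are $\beta\Rightarrow\nabla\psi$ (F), $\Delta\beta\Rightarrow\psi$ (M), $\Delta\beta\Rightarrow\forall y:\psi$ (F) and $\beta\Rightarrow\nabla\forall y:\psi$ (M). q.e.d.

## 4 Computing Decompositions

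We first treat K with Barcan steps. The obligations will let the first-order prover simulate a prefixed tableau [17], whose finite stages are stored as data. Approximating an infinite object by finite data values in this way is inspired by Avigad's elimination of Skolem functions [1].

### 4.1 Entries

The adjunction axioms are
$$\exists s\,\forall z:z\notin s,\qquad \forall s,p\,\exists t\,\forall z:(z\in t\equiv z\in s\vee z=p).$$
Extensionality is not assumed (see [15]). Let $\mathit{Emp}(s)$ say that $s$ has no members. Let $\mathit{Pair}(p,x,y)$ say that the members of $p$ are a set with sole member $x$ and a set whose members are $x$ and $y$. Put
$$\mathit{List}_0(p):=\mathit{Emp}(p),\qquad \mathit{List}_{k+1}(p,x,\vec y):=\exists q:\mathit{Pair}(p,x,q)\wedge\mathit{List}_k(q,\vec y).$$
By adjunction every tuple has a code, and no element codes two different tuples.

Fix a formula $\varphi$ of modal depth $d$, with flexible variables $\vec v$. We use the following *labels* $\lambda$, each with a list of variables $\vec x_\lambda$.

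- For each subformula $\psi$ there are labels $+\psi$ and $-\psi$. Their variables are the free rigid variables of $\psi$. Their *meanings* are $[+\psi]:=\psi$ and $[-\psi]:=\neg\psi$.
- The label $\mathit{val}$ has new variables $\vec z$ and meaning $[\mathit{val}]:=(\vec v=\vec z)$.
- The label $\mathit{ch}$, for "child", has one variable and no meaning.

An *entry* is a label together with values for its variables. Assign distinct lengths $m_\lambda\ge|\vec x_\lambda|$ to the labels, and define
$$\begin{aligned}
\mathit{Code}_\lambda(p)&:=\exists\vec y:\mathit{List}_{m_\lambda}(p,\vec x_\lambda,\vec y),\\
\mathit{In}_\lambda(s)&:=\exists p:p\in s\wedge\mathit{Code}_\lambda(p),\\
\mathit{Add}_\lambda(s,t)&:=\exists p:\mathit{Code}_\lambda(p)\wedge\forall z:(z\in t\equiv z\in s\vee z=p).
\end{aligned}$$
The variables $\vec x_\lambda$ are free in these rigid formulas, and all auxiliary variables are new. For the label $\mathit{ch}$ we display the variable $s'$, writing $\mathit{Ch}(s,s')$ and $\mathit{AddCh}(s,s',t)$.

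Adjunction implies that for all $s$ and $\vec x_\lambda$, some $t$ satisfies $\mathit{Add}_\lambda(s,t)$. The entries of any such $t$ are those of $s$ together with $(\lambda,\vec x_\lambda)$.

### 4.2 Definition of the obligations

The formula $C_j(s)$ says that $s$ describes the current state correctly, $j$ levels deep:
$$C_0(s):=\bigwedge_{\lambda\ne\mathit{ch}}\forall\vec x_\lambda:\mathit{In}_\lambda(s)\Rightarrow[\lambda],\qquad
C_{j+1}(s):=C_0(s)\wedge\forall s':\mathit{Ch}(s,s')\Rightarrow\Delta C_j(s').$$
The following lines, for $\lambda\neq\mathit{ch}$, are F steps. They follow from adjunction whatever the coalesced symbols mean.
$$\exists s:\mathit{Emp}(s)\wedge C_j(s)\tag{1}$$
$$C_j(s)\wedge\mathit{In}_\lambda(s)\Rightarrow[\lambda]\tag{2}$$
$$C_j(s)\wedge[\lambda]\Rightarrow\exists t:\mathit{Add}_\lambda(s,t)\wedge C_j(t)\tag{3}$$
$$C_{j+1}(s)\wedge\Delta C_j(s')\Rightarrow\exists t:\mathit{AddCh}(s,s',t)\wedge C_{j+1}(t)\tag{4}$$

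A *rule* is a rigid formula $\rho(s,t)$. Its other free variables are its *parameters*. Each *basic rule* is an implication from a guard to an effect, as listed below for the subformulas of $\varphi$.

| | Guard | Effect |
|---|---|---|
| R1 | $\mathit{In}_{+(\psi\Rightarrow\theta)}(s)$ | $\mathit{Add}_{-\psi}(s,t)\vee\mathit{Add}_{+\theta}(s,t)$ |
| R2 | $\mathit{In}_{-(\psi\Rightarrow\theta)}(s)$ | $\mathit{Add}_{+\psi}(s,t)$ |
| R3 | $\mathit{In}_{-(\psi\Rightarrow\theta)}(s)$ | $\mathit{Add}_{-\theta}(s,t)$ |
| R4 | $\mathit{In}_{+\forall y:\psi}(s)$ | $\mathit{Add}_{+\psi}(s,t)$, with $y$ a parameter |
| R5 | $\mathit{In}_{-\forall y:\psi}(s)$ | $\exists y:\mathit{Add}_{-\psi}(s,t)$ |
| R6 | TRUE | $\exists\vec z:\mathit{Add}_{\mathit{val}}(s,t)$ |
| R7 | $\mathit{In}_\lambda(s)\wedge\mathit{In}_{\mathit{val}}(s)$ | $t=s\ \wedge\ [\lambda]$ with $\vec z$ substituted for $\vec v$ |
| R8 | $\mathit{In}_{-\nabla\psi}(s)$ | $\exists s',t':\mathit{Emp}(s')\wedge\mathit{Add}_{-\psi}(s',t')\wedge\mathit{AddCh}(s,t',t)$ |
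| R9 | $\mathit{In}_{+\nabla\psi}(s)\wedge\mathit{Ch}(s,s')$ | $\exists t':\mathit{Add}_{+\psi}(s',t')\wedge\mathit{AddCh}(s,t',t)$ |

In R7, $\lambda$ is a signed atomic formula or a signed FALSE.

To apply a rule one level further down, we *lift* it, using new variables $s'$ and $t'$:
$$\rho^{\uparrow}(s,t):=\mathit{Ch}(s,s')\Rightarrow\exists t':\rho(s',t')\wedge\mathit{AddCh}(s,t',t).$$
We write $\rho^{\uparrow i}$ for the $i$-fold lift. Finally, let
$$\mathit{Safe}_j(\rho):=C_j(s)\Rightarrow\exists t:\rho(s,t)\wedge C_j(t).$$

**Lemma 5.** *One can compute in polynomial time a correct list of lines that contains (1)–(4) and $\mathit{Safe}_d(\rho^{\uparrow i})$ for all basic rules $\rho$ and all $i\le d$, where $i<d$ for R8 and R9.*

**Proof.** When a guard is false, $t=s$ is a witness. For R1–R7, $\mathit{Safe}_j(\rho)$ is then an F step from (2) and (3).

For R8, lines (1) and (3) give
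$$\neg\psi\Rightarrow\exists s',t':\mathit{Emp}(s')\wedge\mathit{Add}_{-\psi}(s',t')\wedge C_j(t').$$
Apply Lemma 4(a), and derive $\neg\nabla\psi\Rightarrow\Delta\neg\psi$ by an M step. Then $\mathit{Safe}_{j+1}(\rho)$ is an F step using (2) and (4).

For R9, an M step gives $\nabla\psi\wedge\Delta C_j(s')\Rightarrow\Delta(C_j(s')\wedge\psi)$. Lemma 4(a), applied to (3), gives
$$\Delta(C_j(s')\wedge\psi)\Rightarrow\exists t':\mathit{Add}_{+\psi}(s',t')\wedge\Delta C_j(t').$$
Again $\mathit{Safe}_{j+1}(\rho)$ is an F step using (2) and (4).

For lifting, Lemma 4(a) turns $\mathit{Safe}_j(\rho)$ into
$$\Delta C_j(s')\Rightarrow\exists t':\rho(s',t')\wedge\Delta C_j(t').$$
With (4), an F step gives $\mathit{Safe}_{j+1}(\rho^\uparrow)$. So $i$ lifts lead from $\mathit{Safe}_{d-i}(\rho)$ to $\mathit{Safe}_d(\rho^{\uparrow i})$.

If $\varphi$ has size $N$, there are $O(N)$ labels and basic rules, and we can take $m_\lambda=O(N)$. The formula $C_{j+1}$ contains one copy of $C_j$, and $\rho^\uparrow$ contains one copy of $\rho$. Hence the list has polynomial size and is computable in polynomial time. q.e.d.

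### 4.3 Completeness of the obligations

**Theorem 6.** *Let $\mathcal T$ be a set of rigid sentences containing the adjunction axioms. If $\varphi$ is K-valid over $\mathcal T$, then $\varphi$ follows by one F step from the lines of Lemma 5.*

**Proof.** Suppose it does not. Then some countable structure $\mathcal A$ satisfies $\mathcal T$ and the abstracted universal closures of those lines, and falsifies $\varphi_{FOL}$ at some tuple $\vec a$. Call an element $s$ *accepted* if $C_d(s)_{FOL}$ holds in $\mathcal A$. By (1) and (3), some accepted element has $(-\varphi,\vec a)$ as its only entry.

We grow a finite tree whose nodes $w$ carry elements $s_w$ of $\mathcal A$. We start with a root that carries this accepted element, and we maintain three conditions:

- the element at the root is accepted;
- $\mathit{Ch}(s_w,s_{w'})$ holds whenever $w'$ is a child of $w$;
- every node has some distance $i\le d$ from the root, and its signed entries have modal depth at most $d-i$.

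Let $w_0,\dots,w_i$ be the path from the root to a node. Suppose that the guard of a basic rule $\rho$ holds at $s_{w_i}$, for some values of the parameters. For R9, we require $s'$ to be the element at a child of $w_i$. For R8 and R9, the third condition gives $i<d$.

Instantiate $\mathit{Safe}_d(\rho^{\uparrow i})$ with $s_{w_0},\dots,s_{w_i}$ and these values. We obtain elements $t_0,\dots,t_i$ such that $t_0$ is accepted, $\rho(s_{w_i},t_i)$ holds, and $\mathit{AddCh}(s_{w_k},t_{k+1},t_k)$ holds for all $k<i$. Replace each $s_{w_k}$ by $t_k$. For R8, attach a new child to $w_i$ that carries the witness $t'$. For R9, replace the element at the chosen child by $t'$.

No node loses an entry, and the three conditions are preserved.

There are countably many choices of node, rule, parameter values and child. We schedule the applications so that each one is eventually performed if its guard ever becomes true. In the limit we obtain a tree, and for each node the set of all entries that it ever had.

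Take the nodes as states, the child relation as accessibility, and $\mathcal A$ without the coalesced symbols as the structure. By R6, every node has a $\mathit{val}$ entry. Choose one to give the values of $\vec v$ at that node.

We claim that if $(\pm\psi,\vec b)$ is an entry at $w$, then $[\pm\psi]$ holds at $w$ under $\vec b$. The proof is by induction on $\psi$:

- for atomic formulas and FALSE, use R7;
- for implications, use R1–R3;
- for quantifiers, use R4 and R5;
- for $\nabla$, use R8 and R9.

Hence $\varphi$ is false at the root of a Kripke model of $\mathcal T$, a contradiction. q.e.d.

Thus every step but the last is correct for every input, and the last is correct exactly when the input is valid.

### 4.4 The other eleven logics

We reduce these logics to K by adding instances of their axioms, as Kracht [12] does for propositional logics.

**Lemma 7.** *Let $L$ be a logic of the cube other than K4, KD4 and S4. From $\varphi$ one can compute in polynomial time a formula $\chi$, together with a decomposition of $\chi$ in $L$, such that if $\varphi$ is $L$-valid over $\mathcal T$, then $\chi\Rightarrow\varphi$ is K-valid over $\mathcal T$.*

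**Proof.** Below, $\nabla\psi$ ranges over the subformulas of $\varphi$. We define $\chi$, assume that $\chi\wedge\neg\varphi$ holds at a state $o$ of some model, and build an $L$-model with the same structure that falsifies $\varphi$.

*Case 1: $L$ is not Euclidean.* Then $L$ is given by some of D, T and B. Let $\alpha$ be the conjunction of the universal closures of the corresponding instances $\Delta\mathrm{TRUE}$, $\nabla\psi\Rightarrow\psi$ and $\Delta\nabla\psi\Rightarrow\psi$. Let $\chi$ be $\bigwedge_{i\le d}\nabla^i\alpha$. The instances are M steps, $\alpha$ is an F step, and $\chi$ is an M step.

Unravel the model from $o$ into a tree, and cut it at height $d$. For T add all loops, for B add all reverse edges, and for D add loops at height $d$. The result is an $L$-frame.

By induction on subformulas, those of modal depth at most $d-i$ keep their truth values at height $i$, under every valuation. In the case of $\nabla\psi$ we have $i<d$, so all the original successors are present. If $\nabla\psi$ was true, then $\psi$ holds along an added loop by the T instance, and at the parent by the B instance.

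*Case 2: $L$ is Euclidean.* Write $\nabla^+\theta$ for $\nabla\theta\wedge\nabla\nabla\theta$. Let $\chi$ be the conjunction of the universal closures of:

- $\nabla^+(\nabla\psi\Rightarrow\psi)$ and $\nabla^+\nabla\psi\vee\nabla^+\neg\nabla\psi$;
- $\Delta\mathrm{TRUE}$, if $L$ is serial;
- $\nabla\psi\Rightarrow\nabla\nabla\psi$, if $L$ is transitive;
- $\Delta\mathrm{TRUE}\wedge\nabla\psi\Rightarrow\psi$, if $L$ is symmetric (and hence transitive).

Each instance is an M step. For the first item, this is because in a Euclidean frame the states reachable in one or two steps see themselves and all have the same successors. Then $\chi$ is an F step.

Let $S$ be the set of states reachable from $o$ in one or two steps. If $S$ is empty, then $L$ is not serial and $o$ alone is a countermodel.

Otherwise, under any valuation, $\nabla\psi$ is constant on $S$. It is true there exactly when $\psi$ holds throughout $S$. One direction is the first instance, and the other follows by evaluating at a successor of $o$.

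Make $S$ a cluster and discard the other states. Add a copy of $o$, as follows.

- If $L$ is not transitive, the copy sees the successors of $o$.
- If $L$ is transitive but not symmetric, it sees all of $S$.
- If $L$ is symmetric, it joins the cluster.

This is an $L$-frame. The last two instances ensure that the added edges preserve each $\nabla\psi$. By induction all subformulas keep their values, so $\varphi$ is false at the copy of $o$. q.e.d.

To decompose $\varphi$, derive $\chi$, apply Theorem 6 to $\chi\Rightarrow\varphi$, and finish with an F step. Together with Lemma 4(b), this proves all the positive entries of Theorem 1.

## 5 Games of Unknown Height

### 5.1 Yardsticks

A *yardstick of length $n$* is a satisfiable relational rigid sentence $\mu$ with two properties. Its quantifiers are relativized to a predicate $\mathit{Lev}$, and it implies that $<$ linearly orders $\mathit{Lev}$ with exactly $n+1$ elements. We identify these elements with $0,\dots,n$. The formulas $\mathit{Min}(i)$ and $\mathit{Succ}(i,j)$ define the least element and the successor relation.

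From a Turing machine one can compute a sentence that is a yardstick of length $n$ if the machine halts after exactly $n$ steps. This is the usual encoding of a computation [2]. The elements of $\mathit{Lev}$ index both times and tape cells, and the sentence says that a configuration is halting exactly when it is the last one.

We shall exhibit fixed formulas $\pi$ such that $\mu\Rightarrow\pi$ has a decomposition for every yardstick $\mu$, but none of depth less than $n-1$. A computable bound on the size of decompositions would then bound halting times, which is impossible.

### 5.2 Definition of the game

We use a binary predicate $E$ for moves, a unary predicate $A$, a function $\ell$ for levels, and a free rigid variable $r$. For a formula $\theta(x)$ and a flexible variable $u$, put
$$(J\theta)(x):=\exists y:E(x,y)\wedge\neg\theta(y),\qquad \hat u(x):=\Delta(u=x).$$
Let $\gamma$ be the rigid formula saying that $\ell(r)$ is the greatest element of $\mathit{Lev}$, and that $E(x,y)$ implies $\mathit{Succ}(\ell(y),\ell(x))$. Define
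$$\mathit{Sol}(u):=\forall x:(\exists i:\mathit{Succ}(i,\ell(x)))\Rightarrow(\hat u(x)\equiv J\hat u(x)).$$
For a yardstick of length $n$, first-order reasoning through the levels shows:

> (5) If $\mu\wedge\gamma\wedge\mathit{Sol}(u)$ holds and $\theta$ agrees with $\hat u$ on level $0$, then $\hat u(r)\equiv J^n\theta(r)$.

Now let $n\ge2$. Let $\mathcal D$ be a structure of infinite cardinality $\kappa$ that does not interpret $E$, $A$, $\ell$ or the symbols of $\mu$.

A *position* is a sequence of at most $n$ ordinals below $\kappa$. Its level is $n$ minus its length, and a move extends it by one term. The *leaves* are the positions of level $0$, and $r_0$ is the empty sequence. We identify the positions, the levels and one further object $*$ with distinct elements of $\mathcal D$.

For a set $a$ of leaves, let $\mathcal I_a$ be the expansion of $\mathcal D$ in which $E$ and $\ell$ have these meanings, $\mu$ holds, and $A$ is $a$. On non-positions, $\ell$ takes the value $*$. All symbols other than $A$ are interpreted independently of $a$.

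The set $W_a$ of *winning* positions contains the leaves in $a$, and those other positions that have a move to a position outside $W_a$. Let
$$\mathit{Won}=\{a:r_0\in W_a\},$$
and let $\mathit{Lost}$ be its complement.

### 5.3 Approximating a won game by lost games

We define classes of sets whose members are sets of leaves.

- $\mathcal C_0$ consists of the sets for which membership depends on finitely many leaves.
- $\mathcal C_{m+1}$ consists of the unions of at most $\kappa$ complements of members of $\mathcal C_m$.
- $\mathcal B_m$ consists of the finite Boolean combinations of members of $\mathcal C_m$.

By induction, the classes $\mathcal C_m$ increase and are closed under finite unions and intersections. For $m\ge1$ they are closed under unions of size $\kappa$. Consequently
$$\text{unions and intersections of at most $\kappa$ members of $\mathcal B_m$ lie in $\mathcal B_{m+1}$,}\tag{6}$$
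and such unions even lie in $\mathcal C_{m+1}$. For a position $x$ of level $m$, the set $\{a:x\in W_a\}$ lies in $\mathcal C_m$.

**Lemma 8.** *Let $k\le n-2$, and let $\mathcal R\subseteq\mathcal B_k$ have at most $\kappa$ members. There is an $a_0\in\mathit{Won}$ such that every finite Boolean combination of members of $\mathcal R$ that contains $a_0$ meets $\mathit{Lost}$.*

**Proof.** Otherwise $\mathit{Won}$ is a union of at most $\kappa$ members of $\mathcal B_k$, so it lies in $\mathcal C_{n-1}$. We refute this by the diagonal argument of the Borel hierarchy theorem [10].

Enumerate $\mathcal C_0$ as $(X_\beta)_{\beta<\kappa}$. Write each leaf as $\sigma\beta$, where $\sigma$ has level $1$. For sets of leaves $a$ and $b$, put
$$g_b(a)=\{\sigma\beta:\ \sigma\beta\notin b\ \text{ or }\ a\in X_\beta\}.$$
Then $\sigma$ is winning for $g_b(a)$ exactly when $a$ lies in the union of the complements of those $X_\beta$ with $\sigma\beta\in b$. By choosing $b$, we can make these unions arbitrary members of $\mathcal C_1$, independently for each $\sigma$. Each further level of the game takes a union of $\kappa$ complements. So every member of $\mathcal C_n$ has the form $g_b^{-1}(\mathit{Won})$.

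For each leaf $x$, the set $\{a:x\in g_a(a)\}$ lies in $\mathcal C_0$. By induction on $m$, preimages under $a\mapsto g_a(a)$ therefore preserve $\mathcal C_m$. If $\mathit{Won}\in\mathcal C_{n-1}$, it follows that
$$\{a:g_a(a)\notin\mathit{Won}\}\in\mathcal C_n.$$
This set then equals $g_b^{-1}(\mathit{Won})$ for some $b$, which is contradictory at $a=b$. q.e.d.

## 6 Decomposing without the Barcan Formula

Our first hard formula says that two states cannot disagree about the winner of a rigid game. Put
$$\mathit{Lab}(u):=\forall x:\mathit{Min}(\ell(x))\Rightarrow(\hat u(x)\equiv A(x)),$$
$$\pi_1:=\gamma\wedge\mathit{Sol}(u)\wedge\mathit{Lab}(u)\wedge\hat u(r)\ \Rightarrow\ \nabla\big(\mathit{Sol}(v)\wedge\mathit{Lab}(v)\Rightarrow\hat v(r)\big).$$
This formula has modal depth two.

**Theorem 9.** *Let $\mu$ be a yardstick of length $n\ge2$.*

(a) *$\mu\Rightarrow\pi_1$ has a three-line decomposition in K, without data axioms or Barcan steps.*

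(b) *Let $\mathcal D$ be as in Section 5.2, and let $L$ be KD45 or linear time. Every decomposition of $\mu\Rightarrow\pi_1$ in $L$ over $\mathcal D$ without Barcan steps has a rigid subformula of depth at least $n-1$.*

**Proof.** (a) Let $\iota$ be the rigid formula $\mu\wedge\gamma\wedge J^nA(r)$. By (5), the following are F steps:
$$\mu\wedge\gamma\wedge\mathit{Sol}(u)\wedge\mathit{Lab}(u)\wedge\hat u(r)\Rightarrow\iota,\qquad \iota\wedge\mathit{Sol}(v)\wedge\mathit{Lab}(v)\Rightarrow\hat v(r).$$
An M step using $\iota\Rightarrow\nabla\iota$ concludes.

(b) Suppose that all rigid subformulas of the lines have depth at most $n-2$. Let $\mathcal R$ consist of the sets $\{a:\mathcal I_a,\xi\models\rho\}$, for these subformulas $\rho$ and all valuations $\xi$. There are at most $\kappa$ such sets. An atomic formula depends on at most one leaf, so (6) gives $\mathcal R\subseteq\mathcal B_{n-2}$.

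Take $a_0$ from Lemma 8. There is an ultrafilter $\mathcal U$ on $\mathit{Lost}$ that contains $X\cap\mathit{Lost}$ for every Boolean combination $X$ of members of $\mathcal R$ with $a_0\in X$.

For $a\in\mathit{Lost}$, let $\mathcal M_a$ be the Kripke model with structure $\mathcal I_a$ whose states form the single cluster $W_{a_0}\times W_a$. The two coordinates give the values of $u$ and $v$, and all other flexible variables have the value $r_0$. The cluster is not empty, since $W_a$ contains all positions of level $n-1$. Throughout $\mathcal M_a$, the formula $\hat u$ defines $W_{a_0}$ and $\hat v$ defines $W_a$.

We now define truth at an additional state $o$. Its structure is $\mathcal I_{a_0}$, and all flexible variables have the value $r_0$. The first-order clauses are the usual ones. For KD45 we declare $\nabla\psi$ true at $o$ under $\xi$ when
$$\{a\in\mathit{Lost}:\ \psi\text{ holds under }\xi\text{ throughout }\mathcal M_a\}\in\mathcal U.\tag{7}$$
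For linear time we also require that $\psi$ holds at $o$ under $\xi$.

In both cases $\hat u$ defines $W_{a_0}$ at $o$. So for $r=r_0$, both $\mu$ and the antecedent of $\pi_1$ hold at $o$. The consequent fails, because $\mathit{Sol}(v)\wedge\mathit{Lab}(v)\wedge\neg\hat v(r)$ holds throughout every $\mathcal M_a$.

We obtain a contradiction by showing that every line holds at $o$ and throughout every $\mathcal M_a$, under all valuations. We use induction on the lines. Lemma 3 handles F steps.

For an M step, fix $\xi$. Since there are finitely many subformulas, we can choose $a\in\mathit{Lost}$ such that, under $\xi$:

- each rigid subformula has the same value in $\mathcal I_a$ as in $\mathcal I_{a_0}$;
- each subformula $\psi$ holds throughout $\mathcal M_a$ exactly when (7) holds.

Form a propositional model from $o$ followed by the cluster $\mathcal M_a$. The state $o$ sees itself in the case of linear time only. Give each letter the value under $\xi$ of the formula that it replaces.

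By the second condition and induction, each subformula $\psi$ has the same value as $\psi_{ML}$ at each state. By the first condition, the hypotheses $\rho\Rightarrow\nabla\rho$ hold. The earlier lines hold by the induction hypothesis.

For KD45, this frame is serial, transitive and Euclidean. For linear time, list $o$ and then repeat periodically the finitely many valuations of letters that occur in the cluster. This gives a model on $(\mathbb N,\le)$ with the same truth values. In both cases the conclusion of the M step holds at $o$.

The same argument, applied to a cluster alone, shows that the conclusion holds throughout every $\mathcal M_a$. q.e.d.

Each of the ten non-symmetric logics of the cube is contained in KD45 or in the logic of linear time. Theorem 9 therefore proves the negative entries in the first column of Theorem 1.

## 7 Decomposing in the Presence of Transitivity

### 7.1 Evaluating the game along a path

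The second hard formula evaluates the game along a chain of states, one level per state. A flexible variable $c$ records the current level. Define
$$\begin{aligned}
\mathit{Agree}(i,k,\theta,\eta):={}&\forall x:\ell(x)=k\Rightarrow\\
&\quad\big(\theta(x)\Rightarrow\nabla(c=i\Rightarrow\eta(x))\big)\wedge\big(\neg\theta(x)\Rightarrow\nabla(c=i\Rightarrow\neg\eta(x))\big),\\
\mathit{Pass}(i,\theta):={}&\Delta(c=i)\wedge\mathit{Agree}(i,i,\theta,\hat v),\\
\mathit{Run}:={}&\forall i,j:c=i\wedge\mathit{Succ}(i,j)\Rightarrow\mathit{Pass}(j,J\hat v),\\
\mathit{Start}:={}&\gamma\wedge\mathit{Sol}(u)\wedge\hat u(r)\wedge\exists i:\mathit{Min}(i)\wedge\mathit{Pass}(i,\hat u),\\
\pi_2:={}&\mathit{Start}\wedge\nabla\mathit{Run}\Rightarrow\Delta(c=\ell(r)\wedge\hat v(r)).
\end{aligned}$$
The formula $\mathit{Pass}(i,\theta)$ says that some successor has $c=i$, and that every such successor stores in $\hat v$ the positions of level $i$ that currently satisfy $\theta$. The formula $\pi_2$ has modal depth three.

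**Lemma 10.** *For every yardstick $\mu$, the formula $\mu\Rightarrow\pi_2$ has a decomposition in K4 with Barcan steps and without data axioms.*

**Proof.** For any $\eta$, the following two lines are derivable in K:
$$E(x,y)\wedge\nabla(c=i\Rightarrow\neg\eta(y))\ \Rightarrow\ \nabla(c=i\Rightarrow J\eta(x)),$$
$$\big(\forall y:E(x,y)\Rightarrow\nabla(c=i\Rightarrow\eta(y))\big)\ \Rightarrow\ \nabla(c=i\Rightarrow\neg J\eta(x)).$$
For the first, an M step using the rigidity of $E(x,y)$ moves a first-order implication under $\nabla$. For the second, move $E(x,y)$ under $\nabla$ by rigidity, apply the Barcan formula to $y$, and again move a first-order implication under $\nabla$. From these two lines, an F step gives
$$\mu\wedge\gamma\wedge\mathit{Succ}(k,k')\wedge\mathit{Agree}(i,k,\theta,\eta)\Rightarrow\mathit{Agree}(i,k',J\theta,J\eta).\tag{8}$$

Let $\rho_m(i)$ be the rigid formula saying that $\mu\wedge\gamma$ holds and that $\ell(r)$ is the $m$-th successor of $i$. Put
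$$G_m:=\exists i:\rho_m(i)\wedge c=i\wedge J^m\hat v(r).$$
By $m$ applications of (8), the formula $\mathit{Pass}(i,\theta)\wedge\rho_m(i)\wedge J^m\theta(r)$ implies both $\Delta(c=i)$ and $\nabla(c=i\Rightarrow J^m\hat v(r))$. By the rigidity of $\rho_m$, it therefore implies $\Delta G_m$.

Take $\theta=\hat u$ and use (5), and then take $\theta=J\hat v$. With $n$ the length of $\mu$, F steps give
$$\mu\wedge\mathit{Start}\Rightarrow\Delta G_n,\qquad \mathit{Run}\wedge G_{m+1}\Rightarrow\Delta G_m\ \ (m<n),\qquad G_0\Rightarrow c=\ell(r)\wedge\hat v(r).\tag{9}$$
On transitive frames, the middle lines imply $\nabla\mathit{Run}\wedge\Delta G_{m+1}\Rightarrow\Delta G_m$. So $\mu\Rightarrow\pi_2$ follows from (9) by one M step. q.e.d.

### 7.2 The lower bound

We construct a constant-domain model that is not transitive, but whose failure of transitivity cannot be detected at its initial state by the lines of a shallow decomposition.

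**Theorem 11.** *Let $\mu$ be a yardstick of length $n\ge2$, and let $\mathcal D$ be as in Section 5.2. Every decomposition of $\mu\Rightarrow\pi_2$ in S4 over $\mathcal D$ with Barcan steps has a line of depth at least $n-1$. This remains true if every formula valid in all reflexive Kripke models over expansions of $\mathcal D$ may be used as an axiom.*

**Proof.** Suppose that all lines have depth at most $n-2$.

*The model.* We define a Kripke model $\mathcal N$ with structure $\mathcal I_\emptyset$. It has the following states.

- For each position $x$, a state $d_x$ where $v=x$, and a state $e_x$ where $u=x$.
- For each set $a$ of leaves and each $i\le n$, a state $s_{a,i}$ where $c=i$.

All values not mentioned are $*$. Every state sees itself. In addition, $s_{a,i}$ sees:

- $s_{a,i+1}$, if $i<n$;
- every $s_{b,j}$ with $b\in\mathit{Lost}$ and $j\ge i+2$;
- every $d_x$ such that $x\in W_a$ and $x$ has level $i$ or $i+1$;
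- every $d_x$ such that $x$ has level at least $i+2$.

Call the states $d_x$, $e_x$ and $s_{b,j}$ with $b\in\mathit{Lost}$ *regular*. Regular states see only regular states, and the list above shows that accessibility is transitive on them.

At $s_{a,i}$, the formula $\hat v$ agrees with $W_a$ on level $i$. The only state with $c=i+1$ that $s_{a,i}$ sees is $s_{a,i+1}$. Hence $\mathit{Run}$ holds at every $s_{a,i}$. It holds vacuously wherever $c=*$.

*Shallow formulas define simple sets.* We claim that for every $\psi$ of depth at most $k$ and every valuation $\xi$,
$$\{a:\ \mathcal N,s_{a,i},\xi\models\psi\}\in\mathcal B_{i+k}.\tag{10}$$
We use induction on $\psi$, for all $i$ simultaneously. Atomic formulas do not depend on $a$. Implications are immediate, and quantifiers are handled by (6).

The truth of $\nabla\theta$ at $s_{a,i}$ is the conjunction of four conditions:

1. $\theta$ holds at $s_{a,i}$;
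2. $\theta$ holds at $s_{a,i+1}$, if $i<n$;
3. no position $x$ of level $i$ or $i+1$ such that $\theta$ fails at $d_x$ belongs to $W_a$;
4. $\theta$ holds at the remaining successors, which do not depend on $a$.

Since $\theta$ has depth at most $k-1$, the first two conditions define sets in $\mathcal B_{i+k}$. The third defines the complement of a set in $\mathcal C_{i+1}$. The fourth is constant. This proves (10).

Apply Lemma 8 to the sets (10) for $i=0$, all subformulas of lines, and all valuations. We obtain $a_0\in\mathit{Won}$ with the following property.

> (11) For every valuation $\xi$ there is an $a\in\mathit{Lost}$ such that $s_{a,0}$ and $s_{a_0,0}$ agree, under $\xi$, on all subformulas of lines.

*The initial state.* Add to $\mathcal N$ a state $o$, where all flexible variables have the value $*$. No other state sees $o$. It sees:

- itself and $s_{a_0,0}$;
- every $s_{b,j}$ with $b\in\mathit{Lost}$ and $j\ge1$;
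- every $d_x$, and every $e_x$ with $x\in W_{a_0}$.

At $o$, the formula $\hat u$ agrees with $W_{a_0}$ on positions. The only state with $c=0$ that $o$ sees is $s_{a_0,0}$. So for $r=r_0$, the formula $\mu\wedge\mathit{Start}\wedge\nabla\mathit{Run}$ holds at $o$.

The states with $c=n$ that $o$ sees are the $s_{b,n}$ with $b\in\mathit{Lost}$, and $\hat v(r_0)$ fails at each of them. Hence $\mu\Rightarrow\pi_2$ is false at $o$.

*All lines hold at $o$.* We show by induction on the lines that each holds at $o$ and at all regular states, under all valuations. Lemma 3 handles F steps. Barcan steps and the additional axioms hold everywhere, because $\mathcal N$ is a reflexive Kripke model over an expansion of $\mathcal D$.

For an M step, fix $\xi$ and take $a$ from (11). Form a propositional model on $o$ and the regular states, redirecting the edge from $o$ to $s_{a_0,0}$ so that it leads to $s_{a,0}$. Give each letter the value in $\mathcal N$, under $\xi$, of the formula that it replaces.

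This model is reflexive and transitive. By (11) and induction on subformulas, each $\psi_{ML}$ has the value that $\psi$ has in $\mathcal N$. Thus the earlier lines and the hypotheses $\rho\Rightarrow\nabla\rho$ hold throughout it, and so does the conclusion of the step.

The last line therefore holds at $o$, a contradiction. q.e.d.

Since $\mathrm{K4}\subseteq\mathrm{KD4}\subseteq\mathrm{S4}$, Lemma 10 and Theorem 11 give the remaining entries of Theorem 1. In both lower bounds, we take for $\mathcal D$ an infinite model of $\mathcal T$, restricted to the symbols of $\mathcal T$. Any model of the adjunction axioms is infinite, since it has sets of every finite size.

### 7.3 Global hypotheses

The sequents of [5] may have non-rigid hypotheses that hold at every state. A decomposition of such a sequent may use its hypotheses as lines. Theorem 6 does not extend to this setting.

**Corollary 12.** *Let $\mathcal T$ be a set of rigid sentences that has an infinite model and leaves infinitely many symbols of each arity unused. In K, KD and KT there is no decomposer over $\mathcal T$ for sequents with global hypotheses, even with Barcan steps.*

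**Proof.** Take the hypotheses $\mathit{Run}$ and $\forall r:\gamma\wedge c=\ell(r)\Rightarrow\neg\hat v(r)$, and the goal $\mu\Rightarrow\neg\mathit{Start}$.

The lines (9) were derived in K. The second hypothesis gives $\neg G_0$ by an F step, and one M step in K then gives the goal.

In the model of Theorem 11, both hypotheses hold at $o$ and at all regular states, while the goal fails at $o$. The same induction shows that every decomposition has a line of depth at least $n-1$. q.e.d.

## 8 Conclusion

Coalescing is presented in [5] as an incomplete alternative to semantic translation, in which the user supplies the structure of the proof. For twelve logics of the cube, the Barcan formula and finite sets remove both limitations, as long as the hypotheses are rigid. The obligations can be computed in polynomial time, and they stay in the modal language, with no names for states and no auxiliary flexible variables.

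The assumption of finite sets is mild. If all models of $\mathcal T$ are infinite, the adjunction axioms can be added for a fresh symbol $\in$ without changing which formulas of the original language are valid. This is because an infinite set is in bijection with its set of finite subsets. We have not characterized the theories that could replace adjunction.

In the remaining cases, a user may have to state lemmas of uncomputable depth, although the modal part of the goal is fixed. One can still enumerate candidate decompositions while running the provers on them. But no algorithm can fix the obligations in advance, and strengthening the theory of data does not change this.

We have considered one modality and no operator definitions. In particular, Theorem 9 covers the "always" operator of linear time, but our proof does not treat the *prime* operator of TLA⁺. The model of Theorem 11 relies on branching. We do not know whether a decomposer exists for S4.3, or for the decomposable formulas of linear time, when Barcan steps and finite sets are available.
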